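# Optimal Online Rounding for Metric Facility Location, with Applications to Multiple Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm holding conflicting advice can hedge fractionally, but it must open whole facilities and cannot take them back. We determine the cost of this commitment in metric facility location. Let γ ≈ 1.463 solve γ = 1 + 2e^(−γ). We give a randomized algorithm that receives fractional openings one at a time from an oblivious adversary and accepts or rejects each immediately. It accepts each opening with probability at most γ times its mass, and it keeps the expected service cost of every client within a factor γ of its fractional service cost. No rounding achieves a smaller factor, even offline. A polynomial-time implementation achieves γ + ε with high probability over its calibration samples.

As a consequence, given an explicit list of forecasts of the input, we can match any attainable vector of expected costs on those forecasts up to a factor γ + ε. In particular, multistage stochastic facility location with explicit scenarios has a randomized (γ + ε)-approximation for any number of stages and arbitrary stage-dependent prices. This is optimal unless NP ⊆ BPP.

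## 1 Introduction

Facility location is a basic model of clustering in which the number of clusters is not fixed. We pay a price for each center we open, and each client pays its distance to an open center. In the online version, introduced by Meyerson [2001], clients arrive one at a time and decisions are final. The best competitive ratio for n clients is Θ(log n / log log n) [Fotakis, 2008].

Almanza et al. [2021] showed how to exploit several suggested sets of facilities. For uniform prices, their algorithm costs O(log |S|) times the best solution contained in the union S of the suggestions. It opens facilities by walking down a random tree built on S. They also showed that Meyerson-like algorithms, which open facilities at the clients themselves, can lose a factor Ω(|S|).

Later work divided the task into two steps: first combine the advice into a growing fractional solution, and then round that solution online. Anand et al. [2022] carried out the first step for k suggestions per client, with a loss of O(log k). For the second, Lattanzi et al. [2026] lose a constant factor with uniform prices and O(log log Δ) with general prices, where Δ is the aspect ratio.

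The second step is more delicate when each piece of advice is a complete forecast of clients and prices. A linear program then finds the best fractional way to hedge among the forecasts. However, a site that is cheap today may be unaffordable tomorrow, so the rounding cannot wait to see which fractional openings are needed. This is the setting of multistage stochastic facility location. To our knowledge, its best approximation ratio for t stages is 1.858(t − 1) + 1.52 [Swamy and Shmoys, 2012], improved to 2.2975 for two stages [Byrka and Srinivasan, 2018].

**Our results.** We show that the worst-case loss of rounding online is the same as that of rounding offline. Throughout, the input is fixed independently of the algorithm's coins, and open facilities never close.

- Algorithm ALOOF loses a factor γ ≈ 1.463 in expectation, separately for every fractional opening and for every client at every time (Theorem 3.1). It sees neither prices nor clients. A sampled version runs in polynomial time and loses γ + ε with high probability over its samples (Theorem 3.5).
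- Suppose we are given k explicit forecasts, and budgets that some online algorithm meets on them. In polynomial time we meet all the budgets in expectation, up to a factor γ + ε. The same factor holds for multistage stochastic facility location with explicit scenarios, for any number of stages (Theorem 4.1).
- With k suggested sites per client and fixed non-uniform prices, the known fractional O(log k) guarantee becomes an integral one (Theorem 4.2).

The factor γ in the first two results is optimal, by known offline lower bounds (Section 5). For the second result this assumes NP ⊄ BPP.

The algorithm tosses a Meyerson-style coin at the suggested sites rather than at the clients. A site at distance D from the open facilities is opened with probability 1 − exp(−τD^s), where s ≈ 1.44. The number τ is chosen to make the unconditional opening probability correct.

**Related work.** Guha and Khuller [1999] identified γ as a barrier for offline metric facility location. Upper bounds improved over many years, through 1.736 [Chudak and Shmoys, 2003] to 1.488 [Li, 2013]. A recent preprint of Hajiaghayi et al. [2026] reaches the threshold offline, with a rounding that takes the whole fractional solution as input. Our theorem gives a separate short proof of the offline ratio γ + ε, but we do not claim that ratio as new.

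Multistage facility location was studied by Gupta et al. [2005] and by Swamy and Shmoys [2012]. Byrka and Srinivasan [2018] removed the dependence on the number of stages for covering integer programs. Their facility location results concern two stages.

Both ingredients of our rule have precedents. Sampling by a power of the distance appears in Meyerson [2001] and in Arthur and Vassilvitskii [2007]. Adjusting a conditional probability to meet an unconditional target, exactly or by simulation, is used in stochastic allocation [Alaei, 2014, Adamczyk et al., 2015]. Our contributions are their combination, the choice of exponent, and the analysis.

**Roadmap.** Section 2 defines the rounding problem. Section 3 presents the algorithm and its analysis, Section 4 applies it to multiple advice, and Section 5 gives the lower bounds. All remaining proofs are in the Supplementary Material.

## 2 Preliminaries

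Let (X, d) be a metric space. We write d(p, F) for the distance from p to the closest point of F, and a⁺ for max(a, 0). We fix the constants

$$\gamma=1+2e^{-\gamma},\qquad \beta=\gamma-1,\qquad \alpha=\tfrac32\beta,\qquad s=1/\alpha .$$

They satisfy 0.46 < β < 0.47, βe^γ = 2, and 2/3 < α < 1.

A growing fractional solution is a sequence of *offers* (v₁, y₁), (v₂, y₂), …. Offer j adds mass y_j > 0 at site v_j ∈ X, and a site may be offered many times. The sequence is fixed in advance and revealed one offer at a time. An *online rounding* decides at step j whether to open v_j, and never revisits that offer. Let F_j be the set of sites open after step j.

Once y₁ + … + y_n ≥ 1, the *fractional service cost* of a point p ∈ X is

$$c_n(p)=\min\Big\{\sum_{j\le n}x_j\,d(p,v_j)\;:\;0\le x_j\le y_j,\ \sum_{j\le n}x_j=1\Big\}.$$

We use only the following standard lower bound on this cost.

**Fact 2.1.** *For every θ ≥ 0,*

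$$c_n(p)\ \ge\ \theta-\sum_{j\le n}y_j\,(\theta-d(p,v_j))^+ .$$

*Proof.* Every feasible x has cost θ − Σ x_j(θ − d(p, v_j)), and 0 ≤ x_j ≤ y_j. ∎

In running times, we count distance evaluations, uniform random numbers and real arithmetic (including exp and log) at unit cost.

## 3 The Algorithm

ALOOF uses the first 1/γ units of mass to open exactly one facility. If necessary, it splits one offer into two consecutive offers at the same site, so that y₁ + … + y_h = 1/γ for some h. The split can be made online and changes no fractional cost.

> **Algorithm 1** ALOOF
>
> 1. F ← ∅. Draw ω uniformly from (0, 1].
> 2. **for** each offer (v_j, y_j) **do**
> 3. &emsp;**if** y₁ + … + y_j ≤ 1/γ **then**
> 4. &emsp;&emsp;open v_j if γ(y₁ + … + y_{j−1}) < ω ≤ γ(y₁ + … + y_j)
> 5. &emsp;**else**
> 6. &emsp;&emsp;τ_j ← CALIBRATE(j)
> 7. &emsp;&emsp;open v_j with probability 1 − exp(−τ_j · d(v_j, F)^s)

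> **Algorithm 2** CALIBRATE(j)
>
> 1. Let D be the random variable d(v_j, F′), where F′ is the output of a fresh run of ALOOF on the first j − 1 offers.
> 2. **if** γy_j ≥ Pr[D > 0] **then return** ∞
> 3. **return** the τ for which E[1 − exp(−τD^s)] = γy_j

When τ_j = ∞, line 7 opens v_j exactly when d(v_j, F) > 0. The value in line 3 of CALIBRATE exists and is positive, because the expectation increases continuously from 0 towards Pr[D > 0].

The number τ_j depends on the first j offers, but not on the coins of the actual run. Thus the τ_j are constants in the analysis.

**Theorem 3.1.** *In every metric space, and for every fixed sequence of offers, ALOOF satisfies the following.*

1. *It opens v_j at step j with probability at most γy_j.*
2. *For every p ∈ X and every n with y₁ + … + y_n ≥ 1, we have E[d(p, F_n)] ≤ γ · c_n(p).*

The first guarantee holds offer by offer. It therefore bounds the expected opening cost for any nonnegative prices, including prices that change with every offer.

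The following informal example explains the exponent. Consider a client with one unit of mass spread thinly over sites at distance 1 from it and distance 2 from each other. Suppose that a fallback facility is open at distance 3 from the client and distance 2 from these sites. Every run then sees distance 2 at every offer, so the openings are independent and the client pays about 1 + 2e^(−γ) = γ.

If the fallback moves farther away, failure costs more, but the runs that have failed so far receive more of the openings. If it moves closer, both effects reverse. At our value of s, the two effects cancel to first order.

### 3.1 Analysis

The main lemma holds for arbitrary values of the τ_j. This will also let us calibrate approximately.

**Lemma 3.2.** *Fix n > h and any constants τ_{h+1}, …, τ_n ∈ (0, ∞]. Run ALOOF with these values, and let q_j be the probability that it opens v_j at step j. Fix p ∈ X and put r_j = d(p, v_j). Then there is θ ≥ 0 such that r_j ≥ θ whenever τ_j = ∞, and*

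$$\mathbb E[d(p,F_n)]+\sum_{j\le n}q_j(\theta-r_j)^+\ \le\ \gamma\theta. \tag{1}$$

*Proof of Theorem 3.1.* The first claim holds by construction. For the second, note that n > h, and take θ from Lemma 3.2. For every j with r_j < θ, either j ≤ h or τ_j is finite. In both cases q_j = γy_j. By (1) and Fact 2.1,

$$\mathbb E[d(p,F_n)]\ \le\ \gamma\Big(\theta-\sum_{j\le n}y_j(\theta-r_j)^+\Big)\ \le\ \gamma\,c_n(p). \qquad ∎$$

We prove Lemma 3.2 with a potential function, in units where θ = 1. The client carries a deterministic clock u ∈ [0, β]. An offer at distance r advances the clock by τφ(r), where

$$\varphi(r)=\max_{r\le\rho\le1}\,(2\rho)^s(1-\rho)\quad\text{for }0\le r\le1,\qquad \varphi(r)=0\quad\text{for }r>1 .$$

The function φ is continuous and bounded, and φ(0) > 0.

For z > γ, let κ(z) be the unique κ > 0 with

$$z=1+\frac{e^{\kappa\beta}-1}{\kappa}. \tag{2}$$

The right side increases continuously from γ to ∞, so κ(z) is well defined and increasing. At clock value u, the potential of a client at distance z from the open facilities is

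$$W(u,z)=\begin{cases}\min\{z+\beta-u,\ \gamma\}, & 0\le z\le\gamma,\\[4pt] \gamma-u+\dfrac{e^{\kappa(z)u}-1}{\kappa(z)}, & z>\gamma.\end{cases}$$

The next lemma says that a badly served client attracts openings quickly enough. It is the only place where the particular values of γ and s matter. Its proof is elementary and appears in Appendix A.

**Lemma 3.3.** *If z > γ and 0 ≤ r < 1, then (z − r)^s ≥ κ(z)φ(r).*

**Lemma 3.4.** *Let F be a nonempty finite set, and let z = d(p, F). Let v be a site with r = d(p, v) < 1. Open v with probability 1 − exp(−τ · d(v, F)^s), where τ < ∞. Let I indicate this event, and let z′ be the resulting distance from p to the open set. If u ≥ 0 and u′ = u + τφ(r) ≤ β, then*

$$\mathbb E\big[W(u',z')+(1-r)I\big]\ \le\ W(u,z).$$

*Proof.* Put D = d(v, F) and Y = W(u′, z′) + (1 − r)I. The triangle inequality gives z − r ≤ D ≤ z + r. There are three cases.

*Case 1: z ≤ 1.* Let ρ = max(z, r). Since z′ ≤ 1, we have W(u′, z′) = z′ + β − u′. If v opens, then z′ = min(z, r), and min(z, r) + 1 − r = z + 1 − ρ. Hence

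$$Y=z+\beta-u'+(1-\rho)I .$$

Moreover, E[I] ≤ τD^s ≤ τ(2ρ)^s. Since ρ ∈ [r, 1], this gives (1 − ρ)E[I] ≤ τφ(r) = u′ − u. Therefore E[Y] ≤ z + β − u = W(u, z).

*Case 2: 1 < z ≤ γ.* If v opens, then z′ = r and Y = γ − u′. This is at most both z + β − u and γ, so it is at most W(u, z). If v does not open, then Y = W(u′, z) ≤ W(u, z).

*Case 3: z > γ.* Write κ = κ(z). If v opens, then again Y = γ − u′. Otherwise Y = γ − u′ + (e^{κu′} − 1)/κ. By Lemma 3.3,

$$\Pr[I=0]=e^{-\tau D^s}\le e^{-\tau(z-r)^s}\le e^{-\kappa(u'-u)} .$$

Using e^(−a) ≥ 1 − a, we obtain

$$\mathbb E[Y]\le\gamma-u'+\frac{e^{\kappa u}-e^{-\kappa(u'-u)}}{\kappa}\le\gamma-u+\frac{e^{\kappa u}-1}{\kappa}=W(u,z). \qquad ∎$$

*Proof of Lemma 3.2.* We first choose the scale θ. Let R be the smallest r_j with τ_j = ∞, and let R = ∞ if there is no such j. Every run ends with d(p, F_n) ≤ R. If R = 0, the lemma holds with θ = 0, so assume R > 0. For θ > 0, define

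$$U(\theta)=\sum_{h<j\le n,\ \tau_j<\infty}\tau_j\,\theta^s\,\varphi(r_j/\theta).$$

This function is continuous and tends to 0 as θ → 0. If R = ∞, it tends to ∞ as θ → ∞. Hence there is a smallest finite θ > 0 such that U(θ) = β or θ = R. For this θ we have U(θ) ≤ β and θ ≤ R. In particular, r_j ≥ θ whenever τ_j = ∞.

Divide all distances by θ and multiply all τ_j by θ^s. This leaves the algorithm unchanged, so we may assume θ = 1. For h ≤ j ≤ n, put

$$u_j=\sum_{h<i\le j,\ r_i<1}\tau_i\,\varphi(r_i),\qquad \Phi_j=W\big(u_j,\,d(p,F_j)\big)+\sum_{i\le j}(1-r_i)^+I_i ,$$

where I_i indicates an opening at step i. The clock values are deterministic, and 0 = u_h ≤ … ≤ u_n = U(1) ≤ β. We establish three facts.

*Fact 1. Φ_h = γ.* Exactly one of the first h offers is opened, say at distance r from p. If r < 1, then Φ_h = (r + β) + (1 − r) = γ. If r ≥ 1, then Φ_h = W(0, r) = γ.

*Fact 2. E[Φ_j] ≤ E[Φ_{j−1}] for j > h.* If r_j < 1, condition on the first j − 1 steps and apply Lemma 3.4.

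If r_j ≥ 1, neither the clock nor the sum changes, and d(p, F) cannot increase. So it suffices that W(u, z) be nondecreasing in z. On [0, γ] it is nondecreasing and at most γ. For z > γ it equals γ + ∫₀ᵘ (e^{κ(z)t} − 1) dt, which is at least γ and nondecreasing in z.

*Fact 3. W(u_n, d(p, F_n)) ≥ d(p, F_n).* If u_n = β, this holds because W(β, z) = z for every z, using (2) when z > γ. Otherwise R = 1, so z = d(p, F_n) ≤ 1. Then W(u_n, z) = z + β − u_n ≥ z.

By Fact 3, the left side of (1) is at most E[Φ_n]. By Facts 1 and 2, E[Φ_n] ≤ γ. ∎

### 3.2 Running time

CALIBRATE takes an expectation over exponentially many possible runs. In Appendix B we replace it by an empirical quantile computed from independent simulations. We call these simulations the *calibration samples*.

**Theorem 3.5.** *For all ε, δ ∈ (0, 1), there is an online implementation of ALOOF that spends time poly(j, 1/ε, log(1/δ)) on offer j and has the following guarantee. For every fixed sequence of offers, with probability at least 1 − δ over the calibration samples, both parts of Theorem 3.1 hold with γ + ε in place of γ. They hold simultaneously for all j, n and p, with probabilities and expectations taken over the remaining coins.*

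## 4 Using Multiple Advice

### 4.1 Forecasts of the input

Let V ⊆ X be a finite set of sites. The input arrives in *stages*. Each stage reveals an arbitrary signal, a price in [0, ∞] for each site, and a finite multiset of clients. The algorithm may then open sites at the current prices. Each client of the stage pays its distance to the closest open site.

A *scenario* is a finite sequence of stages. The advice is an explicit list of k scenarios, and our guarantee applies when the input is one of them. Scenarios can share long prefixes, so the algorithm may have to invest before it knows which one is occurring.

When the scenarios have given probabilities and the goal is to minimize expected cost, this is multistage stochastic facility location with explicit scenarios. The usual formulation, in which all clients appear in the last stage, is a special case.

**Theorem 4.1.** *Given explicit scenarios σ₁, …, σ_k and ε, δ ∈ (0, 1), each of the following can be done with success probability at least 1 − δ. The running time is polynomial in the input size, 1/ε and log(1/δ).*

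1. *Suppose we are given finite budgets B₁, …, B_k such that some randomized online algorithm has expected cost at most B_i on σ_i for every i. We construct a randomized online algorithm with expected cost at most (γ + ε)B_i on σ_i for every i.*
2. *Suppose we are given positive probabilities for the scenarios, and some online algorithm has finite expected cost. We construct a randomized online algorithm whose expected cost is at most γ + ε times that of the best online algorithm.*

*The constructed algorithms run in polynomial time. The number of stages and the variation of prices are unrestricted.*

The proof, in Appendix C, solves a linear program on the tree of scenario prefixes and feeds ALOOF the fractional openings along the realized path.

### 4.2 Suggested facilities

Now let each site v have a fixed price f_v > 0. Clients arrive one at a time, and client p comes with a nonempty list L_p of at most k suggested sites. The clients and lists are chosen by an oblivious adversary. A solution is *supported* if it serves each client from that client's own list.

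**Theorem 4.2.** *There is a randomized online algorithm such that, for every supported solution with opening cost F\* and service cost C\*, the algorithm's expected cost is at most*

$$3\gamma\,\big(\ln(k+1)\,F^*+C^*\big).$$

The fractional algorithm behind this theorem is a standard multiplicative update [Alon et al., 2006, Anand et al., 2022]. We include its short analysis in Appendix C.

Given k advice sets, let L_p contain the site of each set that is closest to p. This gives an O(log(k + 1)) ratio against the best set, whatever the sizes of the sets. Taking L_p = S for every client extends the O(log |S|) guarantee of Almanza et al. [2021] to non-uniform prices.

## 5 Lower Bounds

The lower bounds that match our results are known, and they hold already offline. The first rules out any smaller factor in Theorem 3.1, even for a rounding with unlimited time that sees all offers, prices and clients. We prove it in Appendix D for completeness.

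**Theorem 5.1** (after Guha and Khuller [1999])**.** *For every ε > 0, there is a metric instance with uniform prices, and a fractional solution to it, such that every integral solution costs at least γ − ε times as much.*

**Theorem 5.2** (Guha and Khuller [1999], strengthened by Sviridenko; see Korte and Vygen [2018, Chapter 22])**.** *For every ε > 0, it is NP-hard to approximate offline metric facility location within a factor γ − ε.*

An offline instance is a single scenario with a single stage. Hence the constant γ in Theorem 4.1(2) cannot be lowered unless NP ⊆ BPP. The same holds for Theorem 4.1(1), by searching over the budget.

## 6 Conclusion

Against an oblivious adversary, a growing fractional solution to metric facility location can be rounded with loss γ, and no smaller factor is possible. The approximation threshold of the multistage problem with explicit scenarios is therefore the same as that of the offline problem. We have not determined the best online trade-off when opening and service costs may lose different factors. Our analysis also does not cover fractional solutions that decrease over time.

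---

# Supplementary Material

## A Properties of the Constants

**Lemma A.1.** *For all κ > 0 and ρ ∈ [0, 1],*

$$\rho+2\rho\,\big(\kappa(1-\rho)\big)^{\alpha}\ \le\ 1+\frac{e^{\kappa\beta}-1}{\kappa}. \tag{3}$$

*Proof.* Put w = κ(1 − ρ). We distinguish two ranges of κ.

*Case 1: κ ≥ 5/3.* Let a = κβ and b = a − γ. Then b > (5/3)(0.46) − 1.47 > −3/4.

By concavity, w^α ≤ 1 − α + αw. Since 2α = 3β and 1 − β + a = 2 + b, the left side of (3) is at most

$$\rho\big(3-3\beta+3a(1-\rho)\big)=3\rho\,(2+b-a\rho)\le\frac{3(2+b)^2}{4a}=\frac{3+3b+\frac34b^2}{a}.$$

Next, βe^a = 2e^b and a − β = 1 + b. We also have e^b ≥ 1 + b + b²/2 + b³/6 for every real b. So the right side of (3) equals

$$\frac{a+\beta e^a-\beta}{a}=\frac{1+b+2e^b}{a}\ \ge\ \frac{3+3b+(1+\frac b3)\,b^2}{a}.$$

The claim follows because 1 + b/3 ≥ 3/4.

*Case 2: κ ≤ 5/3.* We first note that w^α ≤ w + 1/6. For w ≥ 1 this holds because α < 1. For w < 1 we have w^α ≤ w^(2/3), and w^(2/3) − w has maximum value 4/27 < 1/6.

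The left side of (3) is therefore at most 4ρ/3 + 2κρ(1 − ρ). The right side is at least 1 + β + κβ²/2. It suffices to show that

$$\tfrac43\rho+2\kappa\rho(1-\rho)\ \le\ 1+\beta+\tfrac12\kappa\beta^2\qquad\text{for }0\le\kappa\le\tfrac53 .$$

Both sides are affine in κ, so we check the two endpoints.

- At κ = 0, the left side is at most 4/3, and the right side exceeds 1.46.
- At κ = 5/3, the left side is ρ(14 − 10ρ)/3 ≤ 49/30 < 1.634. The right side exceeds 1.46 + (5/6)(0.46)² > 1.636. ∎

PROOF OF LEMMA 3.3. Let κ = κ(z), and let ρ ∈ [r, 1] attain the maximum in the definition of φ(r). Since αs = 1, Lemma A.1 and (2) give

$$\big(\kappa\,\varphi(r)\big)^{\alpha}=2\rho\,\big(\kappa(1-\rho)\big)^{\alpha}\le z-\rho\le z-r .$$

Raising both sides to the power s proves the lemma. ∎

## B Calibration by Sampling

We use the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990]. It states that the empirical distribution function of N independent samples is everywhere within ξ of the true distribution function, except with probability at most 2exp(−2Nξ²). By a monotone change of variable, it also applies to variables that may equal ∞.

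PROOF OF THEOREM 3.5. Put η = ε/4 and m_j = η/(2j²), so that Σ m_j < η. In this proof, j indexes the original offers.

*Small offers.* Discard offer j if y_j < m_j. Otherwise pass it to ALOOF with mass y_j/(1 − η).

Let x attain c_n(p). The discarded offers carry less than η of its mass. Restricting x to the remaining offers and normalizing gives a feasible vector for the new masses. Hence the new fractional service cost is at most c_n(p)/(1 − η).

*Choosing τ.* Each original offer causes at most one call to CALIBRATE. Consider the call for offer j, with all earlier values of τ already fixed. Let b > 0 be its target probability, that is, γ times the mass passed to that call.

Simulate a fresh run up to this point and let D be its distance to v_j. Draw an independent exponential variable E of mean 1. Put Z = E/D^s, with Z = ∞ if D = 0. For finite t, the function

$$G(t)=\Pr[Z\le t]=\mathbb E\big[1-e^{-tD^s}\big]$$

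is continuous, and it equals the opening probability when τ = t.

Let ξ = ηm_j and N = ⌈ln(4j²/δ)/(2ξ²)⌉. Draw N independent copies of Z, and let Ĝ be their empirical distribution function. Return the smallest finite τ with Ĝ(τ) ≥ b + ξ, or ∞ if there is none. This value is positive almost surely, and computing it takes time poly(j, 1/ε, log(1/δ)).

*Accuracy.* Conditionally on the earlier samples, |Ĝ − G| ≤ ξ everywhere except with probability δ/(2j²). By a union bound, this holds in all calls with probability at least 1 − δ. Fix calibration samples for which it holds. The values of τ are now constants, independent of the coins of the actual run.

Let q be the opening probability at the call under consideration. If τ is finite, then q = G(τ) ≥ Ĝ(τ) − ξ ≥ b. In all cases, G(t) < b + 2ξ for every t < τ. Letting t increase to τ gives q ≤ b + 2ξ.

*The guarantees.* A retained offer has ξ ≤ ηy_j. So offer j is opened with probability at most

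$$\Big(\frac{\gamma}{1-\eta}+2\eta\Big)y_j\ \le\ (\gamma+4\eta)\,y_j=(\gamma+\varepsilon)\,y_j ,$$

where we used η ≤ 1/4 and γ < 3/2.

Every step with finite τ, and every step of the initial phase, opens with probability at least γ times its new mass. Lemma 3.2 and Fact 2.1, applied to the new masses as in the proof of Theorem 3.1, give

$$\mathbb E[d(p,F_n)]\le\frac{\gamma}{1-\eta}\,c_n(p)\le(\gamma+\varepsilon)\,c_n(p). \qquad ∎$$

## C Proofs for Multiple Advice

PROOF OF THEOREM 4.1. Call each distinct nonempty prefix of a scenario a *node*, and write b ⪯ a when b is a prefix of a. Let f_a(v) and P_a be the prices and clients in the last stage of node a.

We use nonnegative variables y_{a,v}, omitting those of infinite price, and x_{a,p,v} for p ∈ P_a. The constraints are

$$\sum_{v\in V}x_{a,p,v}=1,\qquad x_{a,p,v}\le\sum_{b\preceq a}y_{b,v}.$$

The fractional cost of scenario σ_i is

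$$\Lambda_i=\sum_{a\preceq\sigma_i}\Big(\sum_v f_a(v)\,y_{a,v}+\sum_{p\in P_a}\sum_v d(p,v)\,x_{a,p,v}\Big).$$

First, this is a relaxation. Consider any randomized online algorithm with finite expected cost on each scenario. The distribution of its actions up to node a depends only on a. Let y_{a,v} be the probability that it opens v in the last stage of a, and let x_{a,p,v} be the probability that v serves p there. These values satisfy the constraints, and Λ_i is the algorithm's expected cost on σ_i.

Second, we solve the relaxation in polynomial time. For part 1, we find a feasible solution with Λ_i ≤ B_i for all i. For part 2, we minimize the average of the Λ_i under the given probabilities.

Third, we round. On reaching node a, present the offers (v, y_{a,v}) with y_{a,v} > 0, in a fixed order, to the implementation of Theorem 3.5 with failure parameter δ/k. Then serve the clients in P_a. The calibration at a depends only on a, so we can perform it in advance for all nodes, in order of increasing length. By a union bound, it succeeds along all k scenarios with probability at least 1 − δ.

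Assume that it does. The expected amount paid for the offer (v, y_{a,v}) is at most (γ + ε)f_a(v)y_{a,v}. By the constraints, the fractional service cost of p ∈ P_a after the offers of a is at most Σ_v d(p, v)x_{a,p,v}. Its expected service cost is at most γ + ε times this amount. Summing along σ_i bounds the expected cost by (γ + ε)Λ_i, and both parts follow. ∎

PROOF OF THEOREM 4.2. We maintain a mass Y_v for every site, initially 0. When client p arrives, we raise a radius t from 0. A site v ∈ L_p is *active* once d(p, v) ≤ t. The mass of each active site grows at rate

$$\frac{dY_v}{dt}=\frac{Y_v+1/k}{f_v}.$$

We stop at the first radius t_p at which the active sites have total mass at least 1. We pass the positive increments to ALOOF as offers, and then serve p. The offers do not depend on the coins of ALOOF.

Before the process stops, there are at most k active sites, and their total mass is less than 1. So the fractional opening cost grows at rate at most 2. The fractional service cost of p is at most t_p. The total fractional cost is therefore at most 3 Σ_p t_p.

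Now fix a supported solution and one of its facilities v. Each client p that it assigns to v increases ln(Y_v + 1/k) by (t_p − d(p, v))⁺/f_v. The mass Y_v grows only while it is below 1, so the total increase of this logarithm is at most ln(k + 1). Summing over the facilities of the solution gives

$$\sum_p t_p\ \le\ \ln(k+1)\,F^*+C^* .$$

By Theorem 3.1, rounding multiplies the expected cost by at most γ. ∎

## D Lower Bounds: the Analysis

PROOF OF THEOREM 5.1. Let ℓ be a large integer. Take ℓ² sites and one client for each set of ℓ sites, and let M be the number of clients. A client is at distance 1 from the sites in its set and at distance 3 from the other sites. Any two sites, and any two clients, are at distance 2. These distances form a metric. Every site has price βM/ℓ.

Give every site mass 1/ℓ. The fractional opening cost is βM and the fractional service cost is M, for a total of γM.

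Consider an integral solution that opens aℓ sites. If a > 3, it costs more than (1 + 3β)M > γ²M. If a ≤ 3, the fraction of clients with no open site at distance 1 is

$$\prod_{i=0}^{\ell-1}\Big(1-\frac{a\ell}{\ell^2-i}\Big)\ \ge\ \Big(1-\frac{a}{\ell-1}\Big)^{\ell}=e^{-a}-o(1),$$

where the error tends to 0 uniformly in a ∈ [0, 3] as ℓ grows. The solution then costs at least (βa + 1 + 2e^(−a) − o(1))M.

The function βa + 1 + 2e^(−a) is convex, and its derivative vanishes at a = γ. Its minimum is therefore βγ + γ = γ². Every integral solution thus costs at least (γ² − o(1))M, which is γ − o(1) times the fractional cost. ∎
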